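# Three Snapshots Do Not Always Identify a Gradient-Flow SDE

Claude

*Autonomous unpublished manuscript*

## Abstract

Guan et al. (2026) proved that a non-stationary gradient-flow SDE is determined by its marginals on a time interval. They also proved that three distinct marginals at random times almost surely single it out from a countable list of candidates. We show that three distinct marginals need not determine it among all candidates. Fix any two different diffusivities and any times $0<t_1<t_2$ whose ratio $t_2/t_1$ is not of the form $1+2/n$. We construct two gradient-flow SDEs on the line with these diffusivities whose marginals agree exactly at $0$, $t_1$ and $t_2$. The three marginals are distinct and have moments of every order. Both drifts are real analytic and arbitrarily close to one nonzero constant, so the potentials are not confining. The example extends to every dimension. The condition on the times holds for almost every schedule, but excludes equal spacing.

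## 1 INTRODUCTION

A single-cell time course records a population at a few instants and never measures the same cell twice. A standard model for such data lets each cell descend a potential $\Psi$ under noise of diffusivity $\sigma^2>0$:

$$
dX_t=-\nabla\Psi(X_t)\,dt+\sigma\,dW_t. \tag{1}
$$

Guan et al. (2026, Theorem 3.2) showed that, outside equilibrium, the marginals of (1) on a time interval determine both $\nabla\Psi$ and $\sigma^2$. Their Corollary 3.3 treats finitely many observations. Among countably many SDEs with smooth potentials and a common initial law, three distinct marginals at random positive times almost surely single out the true one.

The model class is uncountable, however. The unrestricted version of the three-snapshot statement is the one used to motivate their inference method nn-APPEX (Section 4 and Appendix D.1 of that paper). It has also been quoted as a uniqueness guarantee (Soulsby et al., 2026). We therefore ask:

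> **Q:** *Do three distinct marginals determine $\nabla\Psi$ and $\sigma^2$ among all gradient-flow SDEs?*

Counting unknowns suggests that they do. Starting from the first snapshot, a competing model has one free function and one free number with which to reproduce two further functions.

**Contributions.** We answer the question in the negative. Observations are made at times $0=t_0<t_1<t_2$, and we assume

$$
\tau:=t_2/t_1\notin\{1+2/n:\ n=1,2,\dots\}=\{3,\,2,\,\tfrac53,\,\tfrac32,\dots\}. \tag{2}
$$

Theorem 3.1 gives the following.

> Under (2), **any** two diffusivities are realized by two gradient-flow SDEs with the same three distinct marginals.

The agreement is exact, so no amount of data at these times can separate the two models (Corollary 3.7).

The theorem does not contradict Corollary 3.3 of Guan et al. Our pair depends on the observation times, and our first snapshot is the initial law, as it is in their simulations. It shows that the unrestricted statement is false.

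## 2 MATHEMATICAL SETUP

We use the model class of Guan et al. (2026): $\nabla\Psi$ is globally Lipschitz and the initial law has a finite second moment. On the line, every drift $b=-\Psi'$ is a gradient. With $D=\sigma^2/2$, the marginals solve the Fokker–Planck equation

$$
p_t=-(bp)_x+Dp_{xx}, \tag{3}
$$

where the subscripts $t,x$ denote derivatives.

**Definition 2.1 (Identifiability from snapshots).** An SDE in this class, with its initial law, is *identifiable from the times* $0=t_0<\dots<t_N$ if every SDE in the class with the same marginals at these times has the same drift and diffusivity.

**Example 2.2 (Two snapshots).** Start $dX_t=-aX_t\,dt+\sigma\,dW_t$ from $\mathcal N(0,1)$. Its variance at time $1$ is $e^{-2a}+\sigma^2\int_0^1e^{-2as}ds$. For each $\sigma$, this takes every positive value as $a$ ranges over $\mathbb R$. Two centered Gaussian snapshots are thus compatible with every diffusivity.

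For three snapshots, we will use the following theorem of Graves (1950). *If a $C^1$ map between real Banach spaces has a surjective derivative at a point, then the image of every neighborhood of that point contains a neighborhood of its image.*

## 3 NON-IDENTIFIABILITY RESULTS

**Theorem 3.1 (Non-identifiability from three marginals).** *Let $\sigma_1\ne\sigma_2$ be positive, and let $0<t_1<t_2$ satisfy (2). There is $J>0$ such that, for every $\varepsilon\in(0,J)$, there exist drifts $b_1,b_2$ and a probability density $p_0$ on $\mathbb R$ with the following properties.*

1. *Each $b_j$ is real analytic, has bounded derivatives of every order, and satisfies $\sup|b_j-J|\le\varepsilon$.*
2. *The density $p_0$ is real analytic and lies between two positive multiples of $e^{-c\sqrt{|x|}}$, for some $c>0$.*
3. *The solutions of $dX_t=b_j(X_t)\,dt+\sigma_j\,dW_t$ with $X_0\sim p_0$, for $j=1,2$, have the same marginals at $0,t_1,t_2$. These three marginals are pairwise distinct.*

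The construction starts from a steady stream of infinite mass. For any profile $u$ and any $D$, the drift $Je^{-u}+Du'$ preserves the density $e^u$, with flux $J$. We add a small wave to this stream, tuned so that to first order the two models agree at the observation times. In the presence of the wave, varying $u$ changes the two models' marginals differently. We use this freedom to make the agreement exact while forcing the density to decay at infinity.

Throughout, $D_j=\sigma_j^2/2$, labeled so that $D_1<D_2$.

### 3.1 A resonant wave

For $J>0$ and $\xi\in\mathbb R$, put

$$
z_j(\xi)=-D_j\xi^2-iJ\xi,\qquad
\gamma_j(\xi)=e^{z_j(\xi)t_1}-1,\qquad
G_j(\xi)=\frac{e^{z_j(\xi)t_2}-1}{e^{z_j(\xi)t_1}-1}.
$$

The function $\gamma_j$ vanishes only at $0$. With $G_j(0)=\tau$, the function $G_j$ is bounded and real analytic, and $G_j(-\xi)=\overline{G_j(\xi)}$.

**Lemma 3.2 (Resonance).** *Under (2), there are $J,k>0$ such that:*

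- *(a) $G_1(k)=G_2(k)\notin\mathbb R$;*
- *(b) the set $Z=\{\xi:G_1(\xi)=G_2(\xi)\}$ is finite, and $G_2(\xi)$ is real for every $\xi\in Z$ with $|\xi|>k$.*

The proof is in Appendix A.1. It is the only place where (2) is used. We fix these values of $J$ and $k$.

### 3.2 An equation for equality of marginals

Let $\mu$ be Lebesgue measure plus counting measure on $k\mathbb Z$. For $\rho>0$ and $s\ge0$, let $\mathcal A^s$ consist of the complex functions

$$
g(x)=\int\hat g(\xi)e^{i\xi x}\,d\mu(\xi),\qquad
\|g\|_s=\int|\hat g(\xi)|\,e^{\rho|\xi|}(1+|\xi|)^s\,d\mu(\xi)<\infty .
$$

The weight is submultiplicative, so $\mathcal A^s$ is a unital Banach algebra. Its elements are real analytic, and each of their derivatives is bounded by a multiple of the norm. Differentiation maps $\mathcal A^{s+1}$ boundedly to $\mathcal A^s$. We will choose $\rho$ in Proposition 3.6.

Define the algebra $\mathcal B^s$ of functions of $(t,x)$ in the same way, with $\hat g(\xi)\in C([0,t_2])$ and $|\hat g(\xi)|$ its supremum norm. Since $\int_0^{t_2}e^{-D_j\xi^2t}dt\le C(1+|\xi|)^{-2}$, the Duhamel operator

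$$
\widehat{I_jg}(t,\xi)=\int_0^te^{z_j(\xi)(t-t')}\hat g(t',\xi)\,dt'
$$

is bounded from $\mathcal B^s$ to $\mathcal B^{s+2}$.

We parametrize a drift and an unnormalized initial density by $(u,f,w)\in\mathcal U:=\mathcal A^2\times\mathcal A^3\times\mathcal A^3$:

$$
b=e^{-u}(J+w)+Du',\qquad
p_0(x)=\exp\Big(u(x)+\int_0^xe^{-u}f\Big). \tag{4}
$$

The unknown will be $\varphi=e^u(p_x/p-u')$, for which we solve

$$
\varphi_t=e^u\lambda_x,\quad \varphi(0)=f,
\qquad\text{where}\quad
n=J+w-D\varphi,\quad \lambda=-e^{-u}n_x-e^{-2u}n\varphi. \tag{5}
$$

**Lemma 3.3 (Solutions near a steady stream).** *Let $D=D_j$. For $(u,f,w)$ near $0$ in $\mathcal U$, equation (5) has a solution $\varphi\in\mathcal B^3$ that depends analytically on the data. It is real for real data and zero when $f=w=0$. Define $\Lambda,M\in\mathcal B^2$ by*

$$
\Lambda=\int_0^t\lambda\,dt',\qquad M=\int_0^te^{-u}ne^{\Lambda}\,dt'.
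$$

*Then $p=p_0e^\Lambda$ solves (3), and $p=p_0-(p_0M)_x$.*

*Proof.* Equation (5) reads $\varphi_t=D\varphi_{xx}-J\varphi_x-w''+\mathcal N$, where

$$
\mathcal N(u,w,\varphi)=u'n_x-e^u(e^{-2u}n\varphi)_x+J\varphi_x .
$$

The map $\mathcal N:\mathcal A^2\times\mathcal A^3\times\mathcal B^3\to\mathcal B^1$ is analytic and vanishes to second order at $0$. Apply the analytic implicit function theorem in $\mathcal B^3$ to

$$
\varphi=e^{t(D\partial_x^2-J\partial_x)}f+I_j(-w''+\mathcal N).
$$

This gives $\varphi$. Local uniqueness shows that it is real for real data and zero when $f=w=0$.

By (4) and (5), $p_x/p=u'+e^{-u}f+\Lambda_x=u'+e^{-u}\varphi$. The flux is therefore $bp-Dp_x=e^{-u}np$, and

$$
-(e^{-u}np)_x=(-e^{-u}n_x-e^{-2u}n\varphi)\,p=\lambda p=p_t .
$$

This is (3), and integrating it in time gives the last claim. ∎

Apply the lemma twice, with $D_1$ and data $(u,f,0)$, and with $D_2$ and data $(u,f,w)$. Index the results by $j=1,2$. The two solutions have the same $p_0$. For $\ell=1,2$, set

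$$
y_\ell=(M_1-M_2)(t_\ell)\in\mathcal A^2,\qquad
E_\ell=(\varphi_1-\varphi_2)(t_\ell)+Ky_\ell\in\mathcal A^3,
$$

where $K$ is the Fourier multiplier $e^{-\xi^2}$. The densities agree at $t_\ell$ if $y_\ell=0$. We work with $E=(E_1,E_2)$ because it takes values in a space onto which the linearization will be surjective.

**Lemma 3.4 (Vanishing defect).** *For $(u,f,w)$ near $0$, the equation $E_\ell=0$ implies $y_\ell=0$.*

*Proof.* Put $\theta=p_0'/p_0=u'+e^{-u}f\in\mathcal A^1$. At time $t_\ell$, Lemma 3.3 gives $e^{\Lambda_1}-e^{\Lambda_2}=-(\partial_x+\theta)y_\ell$. Let $g_\ell\in\mathcal A^2$ be the reciprocal of $\int_0^1e^{s\Lambda_1+(1-s)\Lambda_2}ds$ at that time, so that $\Lambda_1-\Lambda_2=g_\ell(e^{\Lambda_1}-e^{\Lambda_2})$. Since $\varphi_j=f+e^u\partial_x\Lambda_j$,

$$
(\varphi_1-\varphi_2)(t_\ell)=-e^u\partial_x\big[g_\ell(\partial_x+\theta)y_\ell\big]. \tag{6}
$$

Thus $E_\ell$ is the image of $y_\ell$ under an operator $\mathcal A^2\to\mathcal A^0$ that is close in norm to $K-\partial_x^2$. The latter has symbol

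$$
m(\xi)=\xi^2+e^{-\xi^2}
$$

and is an isomorphism. Nearby operators are therefore injective. ∎

### 3.3 Linearization around the wave

When $f=w=0$, we have $M_1=M_2=tJe^{-u}$, so $E(u,0,0)=0$. We remove these trivial solutions by dividing by an amplitude $\delta$:

$$
\mathcal E(\delta,u,f,w)=\delta^{-1}E(u,\delta f,\delta w).
$$

This map extends analytically to $\delta=0$. From now on $\kappa$ ranges over $\{k,-k\}$. Define the real functions

$$
f_*=\sum_\kappa e^{i\kappa x},\qquad
w_*=\sum_\kappa\frac{(\beta_\kappa-1)z_2(\kappa)}{\kappa^2}e^{i\kappa x},
\qquad\text{where }\beta_\kappa=\frac{\gamma_1(\kappa)}{\gamma_2(\kappa)}.
$$

Let $L=(L_1,L_2):\mathcal U\to\mathcal A^3\times\mathcal A^3$ be the derivative of $\mathcal E$ in $(u,f,w)$ at $(0,0,f_*,w_*)$.

**Lemma 3.5 (The linearized defect).** *We have $\mathcal E(0,0,f_*,w_*)=0$, and the following hold.*

*(a) The map $w\mapsto L_1(0,0,w)$ is an isomorphism of $\mathcal A^3$.*

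*(b) There are continuous functions $F,T_k,T_{-k}$, independent of $\rho$, such that*

$$
\widehat{L_2}-G_2\widehat{L_1}
=m(\xi)\Big[F(\xi)\hat f(\xi)+\sum_\kappa T_\kappa(\xi)\hat u(\xi-\kappa)\Big].
$$

*The zero set of $F$ is $Z$, which contains $0$.*

*(c) If $\xi\in Z$ and $G_2(\xi)\ne G_1(\kappa)$, then $T_\kappa(\xi)\ne0$.*

*(d) As $|\xi|\to\infty$, $\xi^3T_\kappa(\xi)$ has a finite nonzero limit.*

This is an explicit computation, given in Appendix A.2.

Since $G_2(0)$ is real and $G_1(-k)$ is not, we have $T_{-k}(0)\ne0=F(0)$. Fix $r\in(0,k)$ such that $|T_{-k}|>|F|$ on $[-r,r]$. Let $\Pi$ be the Fourier projection onto $[-r,r]$.

By (4), the tails of $p_0$ are governed by $\Pi(e^{-u}f)$. This quantity vanishes at $(u,f)=(0,f_*)$, where its derivative is $\Pi(f-uf_*)$. The next result lets us prescribe it together with the defect.

**Proposition 3.6 (Surjectivity).** *If $\rho$ is large enough, the map*

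$$
(u,f,w)\longmapsto\big(L(u,f,w),\ \Pi(f-uf_*)\big)
$$

*sends $\mathcal U$ onto $\mathcal A^3\times\mathcal A^3\times\Pi\mathcal A^2$.*

*Proof.* By choosing $f\in\Pi\mathcal A^2\subset\mathcal A^3$ and subtracting its image, we may assume that the third component of the target is zero. We then take $f=\Pi(uf_*)+(1-\Pi)g$ with $g\in\mathcal A^3$. By Lemma 3.5(a), $w$ can match the first component whatever $u$ and $g$ are. By Lemma 3.5(b), it remains to show that

$$
\widehat{S(u,g)}(\xi)=\mathbf 1_{|\xi|>r}F(\xi)\hat g(\xi)+\sum_\kappa\widetilde T_\kappa(\xi)\hat u(\xi-\kappa),
\qquad \widetilde T_\kappa=T_\kappa+\mathbf 1_{|\xi|\le r}F,
$$

defines a surjection $S:\mathcal A^2\times\mathcal A^3\to\mathcal A^5$. We will use that $\mu$ is invariant under translation by $k$.

*Step 1: large frequencies.* By continuity and Lemma 3.5(d), there are $C_0$ and $R\ge3k$, independent of $\rho$, such that

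$$
|T_\kappa(\xi)|\le C_0(1+|\xi|)^{-3}\ \text{ for all }\xi,\qquad
|T_\kappa(\xi)|\ge C_0^{-1}(1+|\xi|)^{-3}\ \text{ for }|\xi|>R.
$$

Given $h\in\mathcal A^5$, define $u=Hh\in\mathcal A^2$ by

$$
\hat u(\xi-k)=\frac{\hat h(\xi)}{T_k(\xi)}\quad(\xi>R),\qquad
\hat u(\xi+k)=\frac{\hat h(\xi)}{T_{-k}(\xi)}\quad(\xi<-R),
$$

with $\hat u=0$ elsewhere. Let $\Pi_R$ be the Fourier projection onto $[-R,R]$. Then

$$
S(Hh,0)+\Pi_Rh=h+Nh.
$$

Here $N$ moves the coefficient at $\xi>R$ to $\xi-2k$ and multiplies it by $T_{-k}(\xi-2k)/T_k(\xi)$. It acts symmetrically on $\xi<-R$ and discards the other coefficients. Both shifts are toward the origin, so the bounds above give $\|N\|\le C_0^2e^{-2k\rho}$ on $\mathcal A^5$.

Fix $\rho$ so that this is less than $1$. Then $1+N$ is invertible, and hence $\mathcal A^5=\operatorname{ran}S+\Pi_R\mathcal A^5$.

*Step 2: bounded frequencies.* Call $\xi_0$ *reachable* if it has a neighborhood such that $\operatorname{ran}S$ contains every $h\in\mathcal A^5$ with $\hat h$ supported there. By compactness of $[-R,R]$, it suffices to show that every point is reachable. We have two rules.

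- (i) If $|\xi_0|>r$ and $\xi_0\notin Z$, then $\xi_0$ is reachable. Take $u=0$ and $\hat g=\hat h/F$.
- (ii) If $\widetilde T_\kappa$ is bounded away from zero near $\xi_0$ and $\xi_0-2\kappa$ is reachable, then so is $\xi_0$. Take $\hat u(\xi-\kappa)=\hat h(\xi)/\widetilde T_\kappa(\xi)$. The remainder $S(u,0)-h$ then has frequencies near $\xi_0-2\kappa$.

Suppose $\xi_0>k$. If $\xi_0\notin Z$, rule (i) applies. Otherwise $G_2(\xi_0)$ is real by Lemma 3.2(b), so $T_{-k}(\xi_0)\neq0$ by Lemma 3.5(c). Rule (ii) then reduces the question to $\xi_0+2k$. This process stops because $Z$ is finite. The case $\xi_0<-k$ is symmetric, so all points outside $[-k,k]$ are reachable.

Rule (ii) now covers the points of $[-k,k]$ that rule (i) misses.

- If $|\xi_0|\le r$, use $\kappa=-k$ and the choice of $r$.
- If $\xi_0=\pm k$, use $\kappa=\mp k$. Lemma 3.5(c) applies because $G_1(k)\ne G_1(-k)$.
- If $\xi_0\in Z$ and $r<|\xi_0|<k$, then $G_2(\xi_0)$ differs from $G_1(\kappa)$ for at least one $\kappa$. Use that $\kappa$.

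In each case $\xi_0-2\kappa$ lies outside $[-k,k]$. ∎

### 3.4 Construction of the two SDEs

*Proof of Theorem 3.1.* Consider the map

$$
\Gamma(\delta,u,f,w)=\big(\delta,\ \mathcal E(\delta,u,f,w),\ \Pi(e^{-u}f)\big)
$$

on real $\delta$ and real-valued functions. It vanishes at $(0,0,f_*,w_*)$. Its derivative there is surjective, by Proposition 3.6 after taking real parts. The real function

$$
\chi(x)=-\int_0^r\xi^{-1/2}\sin(\xi x)\,d\xi
$$

belongs to $\Pi\mathcal A^2$. By Graves' theorem, every neighborhood of $(0,0,f_*,w_*)$ contains a point with $\delta>0$ and

$$
\Gamma(\delta,u,f,w)=(\delta,0,\delta\chi).
$$

Use the data $(u,\delta f,\delta w)$, which are as small as we wish.

*The drifts.* These are

$$
b_1=Je^{-u}+D_1u',\qquad b_2=e^{-u}(J+\delta w)+D_2u'.
$$

Both are arbitrarily close to $J$ in $\mathcal A^1$, which proves claim 1.

*The initial density.* The function $(1-\Pi)(e^{-u}f)$ has no frequencies in $[-r,r]$, so its primitive is bounded. Hence, uniformly in $x$,

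$$
\log p_0(x)=-\delta^2\int_0^r\frac{1-\cos\xi x}{\xi^{3/2}}\,d\xi+O(1)
=-\sqrt{2\pi}\,\delta^2\sqrt{|x|}+O(1).
$$

Normalizing $p_0$ proves claim 2.

*The marginals.* The functions $p_j=p_0e^{\Lambda_j}$ solve their respective Fokker–Planck equations. By Lemmas 3.3 and 3.4, they coincide at $0,t_1,t_2$.

To see that $p_j$ is the law of the SDE, fix $t\le t_2$ and $h\in C_c^\infty(\mathbb R)$, and put $V(s,x)=\mathbb E_x h(X_{t-s})$. Since $b_j$ and all its derivatives are bounded, $V$ is a bounded classical solution of the backward Kolmogorov equation, with bounded derivatives. Also $p_j$, $\partial_tp_j$, $\partial_xp_j$ and $\partial_x^2p_j$ are all $O(p_0)$. Integration by parts gives $\frac{d}{ds}\int Vp_j\,dx=0$, so $\int h\,p_j(t)\,dx=\mathbb E h(X_t)$.

Finally, $\frac{d}{dt}\mathbb EX_t\ge J-\varepsilon>0$. The three marginals therefore have different means, which proves claim 3. ∎

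The two models disagree about individual motion. In model $j$, the displacement $X_t-X_0$ is within $\varepsilon t$ of $Jt+\sigma_jW_t$, and the ratio $\sigma_2/\sigma_1$ is arbitrary.

**Corollary 3.7 (Consequences for inference).** *Let $d\ge1$, let $\sigma_1\ne\sigma_2$ be positive, and assume (2). There are two SDEs (1) on $\mathbb R^d$, with analytic Lipschitz drifts and diffusivities $\sigma_1^2,\sigma_2^2$, that have the same three distinct marginals at $0,t_1,t_2$. Moreover:*

- *(a) Take any estimator of $\sigma^2$ based on independent samples from these marginals. Under one of the two models, its error is at least $|\sigma_1^2-\sigma_2^2|/2$ with probability at least $1/2$, whatever the sample size.*
- *(b) Let $Q_{\Psi,\sigma}$ be the law of $(X_0,X_{t_1},X_{t_2})$ under (1), started from the first marginal. Consider the population objective of nn-APPEX with exact transition kernels, namely $\inf_P\mathrm{KL}(P\,\|\,Q_{\Psi,\sigma})$ over couplings $P$ of the three marginals. It vanishes at both models.*

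*Proof.* Write $x=(x_1,x')$ and take

$$
\Psi_j(x)=-\int_0^{x_1}b_j+\frac{\sigma_j^2}{4}|x'|^2,
$$

with initial law $p_0\otimes\mathcal N(0,I_{d-1})$. The last $d-1$ coordinates are stationary and independent of the first, so the marginals agree. For (a), the estimator has the same law under both models. For (b), take $P=Q_{\Psi_j,\sigma_j}$. ∎

## 4 RELATED WORKS

**Identifiability from marginals.** Hashimoto et al. (2016) and Lavenant et al. (2024) recover a gradient drift when the diffusivity is known. Joint recovery from continuous observation is due to Guan et al. (2024) for linear SDEs and to Guan et al. (2026) for gradient flows. Yu and Li (2026) obtain it for sufficiently smooth elliptic SDEs and a comeager set of initial densities. Our steady streams are a version, with nonzero flux, of the equilibrium example in Guan et al. (2026, Proposition 3.1).

**Non-uniqueness from finitely many times.** Nguyen and Malysheva (2026) give linear SDEs whose equally spaced snapshots agree because their rotation rates are aliased. That example needs a non-gradient drift. For parabolic equations observed at one positive time, there are counterexamples for a source term (Isakov, 1991) and for a zeroth-order coefficient (Cristofol and Kawano, 2026). Kaltenbacher and Rundell (2019, Section 4.3) discuss the numerical difficulty of recovering coefficients from two later times. We know of no earlier pair of different SDEs of the form (1) that share three distinct marginals.

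**Techniques.** Dividing by an amplitude to remove a trivial branch comes from bifurcation theory (Crandall and Rabinowitz, 1971). Exponentially weighted algebras of Fourier transforms of measures were used for evolution equations by Duchon and Robert (1988).

## 5 CONCLUSIONS

For almost every schedule $0<t_1<t_2$ and every pair of diffusivities, there are three distinct snapshots that both diffusivities explain exactly. Transience and smoothness therefore do not suffice for identification from three snapshots, even on the line. A general guarantee needs a further hypothesis on the candidates, the data or the schedule.

**Limitations and future work.** First, we do not settle the ratios excluded by (2). These include $\tau=2$ and $\tau=3$, the two ratios used in the experiments of Guan et al. (2026). For both, the resonance in Lemma 3.2(a) does not exist. Second, our potentials are not confining, and the initial density is very spread out. Third, the pairs are specially constructed, so the theorem says nothing against identifiability of a typical SDE. Finally, we do not treat equal diffusivities, three strictly positive observation times, or four or more snapshots.

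## A ADDITIONAL PROOFS

### A.1 Proof of Lemma 3.2

Let $\alpha=D_2/D_1>1$. Any pair $s,\omega>0$ can be written as $s=D_1\xi^2t_1$ and $\omega=J\xi t_1$ with $\xi,J>0$. The equation $G_1(\xi)=G_2(\xi)$ then reads

$$
\frac{1-e^{-\tau s-i\tau\omega}}{1-e^{-s-i\omega}}
=\frac{1-e^{-\alpha\tau s-i\tau\omega}}{1-e^{-\alpha s-i\omega}} .
$$

Cross-multiplying turns it into

$$
C+Ae^{i\tau\omega}=Be^{i\omega}, \tag{7}
$$

where

$$
A=e^{-s}-e^{-\alpha s},\quad
B=e^{-\tau s}\big(1-e^{-(\alpha-1)\tau s}\big),\quad
C=e^{-(\tau+\alpha)s}\big(1-e^{-(\alpha-1)(\tau-1)s}\big).
$$

*A family of triangles.* The numbers $A,B,C$ are positive, and $C<B$. The function $(1-e^{-\tau s})/(1-e^{-s})$ is strictly decreasing, because its logarithmic derivative is $\tau/(e^{\tau s}-1)-1/(e^s-1)<0$. Therefore

$$
A-B+C=(1-e^{-\tau s})(1-e^{-\alpha s})-(1-e^{-\alpha\tau s})(1-e^{-s})>0 .
$$

As $s\to0$, the ratios $A:B:C$ tend to $1:\tau:\tau-1$, so $A<B+C$ for small $s$. For large $s$, $A>B+C$. Let $s_*$ be the first positive solution of $A=B+C$.

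For $0<s<s_*$, all three strict triangle inequalities hold. There are thus continuous angles $0<\vartheta_1(s)<\vartheta_2(s)<\pi$ with

$$
C+Ae^{i\vartheta_2}=Be^{i\vartheta_1},\qquad
\cos\vartheta_2=\frac{B^2-A^2-C^2}{2AC}.
$$

Both angles tend to $0$ as $s\to0$, and both tend to $\pi$ as $s\to s_*$. Hence $\tau\vartheta_1-\vartheta_2$ takes every value in $(0,\pi(\tau-1))$.

*Matching the phases.* There are integers $n_1\ge0$ and $n_2$ such that

$$
0<n_2-\tau n_1<(\tau-1)/2 .
$$

For irrational $\tau$, this follows from density. For $\tau=p/q$ in lowest terms, (2) says that $p-q\ge3$, and we can arrange $n_2-\tau n_1=1/q$.

Choose $s$ with $\tau\vartheta_1-\vartheta_2=2\pi(n_2-\tau n_1)$, and put $\omega=\vartheta_1+2\pi n_1$. Then $\tau\omega=\vartheta_2+2\pi n_2$, so (7) holds.

If the common value $G$ of $G_1(\xi)$ and $G_2(\xi)$ were real, clearing denominators and taking imaginary parts would give

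$$
G=e^{-(\tau-1)s}\frac{\sin\vartheta_2}{\sin\vartheta_1}
=e^{-\alpha(\tau-1)s}\frac{\sin\vartheta_2}{\sin\vartheta_1}.
$$

This is impossible, since both sines are positive and $\alpha>1$.

*The choice of $k$.* Fix the resulting $J$. The real analytic function $G_1-G_2$ equals $e^{z_1(\xi)t_1}(1+o(1))$ as $|\xi|\to\infty$. Its zero set $Z$ is therefore finite. Let $k$ be the largest positive point of $Z$ at which $G_1$ is not real. Both claims follow, using $G_j(-\xi)=\overline{G_j(\xi)}$. ∎

### A.2 Proof of Lemma 3.5

*The equations at $\delta=0$.* For the data $(u,\delta f,\delta w)$, let $\psi_j$ and $Y_\ell$ be the limits of $\varphi_j/\delta$ and $y_\ell/\delta$ as $\delta\to0$. Put $\nu_1=-D_1\psi_1$ and $\nu_2=w-D_2\psi_2$. By (5),

$$
\partial_t\psi_j=-\partial_x^2\nu_j+u'\partial_x\nu_j-Je^{-u}(\partial_x\psi_j-2u'\psi_j),\qquad\psi_j(0)=f. \tag{8}
$$

With $\psi=\psi_1-\psi_2$ and $\nu=\nu_1-\nu_2$, the definition of $M$ gives

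$$
Y_\ell=\int_0^{t_\ell}e^{-u}\Big[\nu-J\int_0^t\big(e^{-u}\nu_x+Je^{-2u}\psi\big)dt'\Big]dt. \tag{9}
$$

From (6),

$$
\psi(t_\ell)=-e^u\partial_x(\partial_x+u')Y_\ell,\qquad
\mathcal E_\ell=\psi(t_\ell)+KY_\ell. \tag{10}
$$

*The base point.* Write

$$
v_j(\xi)=\big(e^{z_j(\xi)t_1}-1,\ e^{z_j(\xi)t_2}-1\big)=\gamma_j(\xi)\,\big(1,G_j(\xi)\big).
$$

Lemma 3.2(a) says that $v_1(\kappa)=\beta_\kappa v_2(\kappa)$. At $u=0$ and $\xi\neq0$, equation (8) gives

$$
\hat\psi_1=e^{z_1t}\hat f,\qquad
\hat\psi_2=e^{z_2t}\hat f+\xi^2\,\frac{e^{z_2t}-1}{z_2}\,\hat w. \tag{11}
$$

For $(f_*,w_*)$, the coefficients at frequency $\kappa$ are

$$
c_1(t)=e^{z_1(\kappa)t},\qquad c_2(t)=\beta_\kappa e^{z_2(\kappa)t}+1-\beta_\kappa .
$$

They agree at $t_1$ and $t_2$. By (9), $Y=(Y_1,Y_2)$ contains only the frequencies $\pm k$. So (10) gives $Y=0$ and $\mathcal E=0$.

*The form of the derivative.* Let a dot denote the derivative at $(0,f_*,w_*)$ in the direction $(u,f,w)$. Since $Y=0$ there, (10) gives

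$$
\widehat{\dot\psi}(t_\ell)=\xi^2\widehat{\dot Y_\ell},\qquad
\widehat{L_\ell}=m\,\widehat{\dot Y_\ell}. \tag{12}
$$

By (8) and (9), $\dot Y$ is obtained from $(u,f,w)$ through finitely many spatial derivatives, time integrals, Duhamel integrals, and multiplications by $e^{i\kappa x}$ or by continuous functions of time. Hence $\widehat{\dot Y}(\xi)$ is a linear combination of $\hat f(\xi)$, $\hat w(\xi)$ and $\hat u(\xi\mp k)$, with coefficients that are continuous in $\xi$ and independent of $\rho$. It suffices to compute them for $\xi\notin\{0,\pm k\}$.

*The coefficients of $w$ and $f$.* By (11) and (12), these are $-v_2/z_2$ and $(v_1-v_2)/\xi^2$. Thus $w\mapsto L_1(0,0,w)$ has symbol $-m\gamma_2/z_2$. This symbol is continuous, never zero, and tends to $-1/D_2$ at infinity, which proves (a).

The functional $(Y_1,Y_2)\mapsto Y_2-G_2(\xi)Y_1$ annihilates $v_2(\xi)$. It therefore eliminates $w$ and leaves $\hat f$ with coefficient

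$$
F(\xi)=\frac{\gamma_1(\xi)\,\big(G_1(\xi)-G_2(\xi)\big)}{\xi^2}.
$$

Near $0$, we have $\gamma_1=O(\xi)$ and $G_1-G_2=O(z_1-z_2)=O(\xi^2)$. So $F(0)=0$, and the zero set of $F$ is $Z$. This proves (b), with $T_\kappa$ defined as the resulting coefficient of $\hat u(\xi-\kappa)$.

*The coefficient of $u$.* Differentiating (8) in $u$ produces the source

$$
u'\partial_x\nu_j+Ju\,\partial_x\psi_j+2Ju'\psi_j .
$$

Put $\eta=\xi-\kappa$. The coefficient of $\hat u(\eta)$ in this source, at frequency $\xi$, is

$$
\big[D_j\eta\kappa+iJ(\kappa+2\eta)\big]c_j(t),
$$

plus a constant when $j=2$. Set

$$
d_j=D_j(\xi+\kappa)+iJ,\qquad
a_j=\frac{D_j\eta\kappa+iJ(\kappa+2\eta)}{\eta\,d_j},
$$

and note that $z_j(\kappa)-z_j(\xi)=\eta\,d_j$. By Duhamel's formula, the responses at the times $(t_1,t_2)$ are

$$
a_1\big(v_1(\kappa)-v_1(\xi)\big)\quad\text{for }j=1,\qquad
\beta_\kappa a_2v_2(\kappa)+\text{a multiple of }v_2(\xi)\quad\text{for }j=2.
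$$

Modulo $v_2(\xi)$, their difference is $(a_1-a_2)v_1(\kappa)-a_1v_1(\xi)$. The identity $(\kappa+2\eta)(\xi+\kappa)-\eta\kappa=2\xi^2$ gives

$$
a_1-a_2=\frac{2iJ(D_2-D_1)\,\xi^2}{\eta\,d_1d_2}.
$$

Divide the difference by $\xi^2$ and apply the same functional as before. We obtain

$$
T_\kappa(\xi)=\frac{2iJ(D_2-D_1)\,\gamma_1(\kappa)\,\big(G_1(\kappa)-G_2(\xi)\big)}{(\xi-\kappa)\,d_1d_2}-a_1F(\xi). \tag{13}
$$

By continuity, (13) holds for all $\xi\ne\kappa$, including $\xi=0$.

Under the hypotheses of (c), we have $\xi\ne\kappa$ and $F(\xi)=0$, and the first term of (13) is nonzero. This proves (c).

As $|\xi|\to\infty$, $a_1F$ decays faster than any power and $G_2\to1$. Therefore

$$
\xi^3T_\kappa(\xi)\longrightarrow\frac{2iJ(D_2-D_1)\,\gamma_1(\kappa)\,\big(G_1(\kappa)-1\big)}{D_1D_2}.
$$

The limit is nonzero because $G_1(\kappa)\notin\mathbb R$. This proves (d). ∎
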